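\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{An elementary proof of the Liu--Lo uniqueness theorem for quadratic mean field games near an unknown stationary state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu and Lo: the lateral Cauchy data of small perturbations of a stationary state of a mean field game determine that state, the Hamiltonian and the running cost. As in their work, the Hamiltonian is quadratic, lies in a known conformal class and is non-degenerate at the stationary state. The cost is analytic in the density and vanishes to second order at the stationary density, and the measured solutions stay within $O(\eps)$ of the stationary state for inputs of size $\eps$. The domain is any bounded Lipschitz domain in $\R^n$, $n\ge1$. The proof rests on one weighted energy inequality and the Laplace transform in time. It needs no unique continuation, no Runge approximation and no linearized system beyond the first.
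\end{abstract}

\section{Introduction}

\subsection{Mathematical Setup}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LasryLions} and by Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a large population whose members interact through their distribution. The value function $u$ of a typical agent solves a backward Hamilton--Jacobi--Bellman equation, and the population density $m$ solves a forward Fokker--Planck equation.

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain with boundary $\Sigma$ and outer normal $\nu$. For $T>0$ put $Q=\Omega\times(0,T)$ and $\Gamma=\Sigma\times(0,T)$. With Hamiltonian $\mathcal H(x,p)=A(x)p\cdot p$ and running cost $F$, the system is
\begin{equation}\label{eq:mfg}
\begin{cases}
-\p_tu-\Delta u+A\nabla u\cdot\nabla u=F(x,m)&\text{in }Q,\\
\p_tm-\Delta m-2\nabla\cdot(mA\nabla u)=0&\text{in }Q.
\end{cases}
\end{equation}
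Suppose that it has a stationary solution $U=(u_0,m_0)$. An observer with access only to $\Sigma$ disturbs this state, so that
\begin{equation}\label{eq:bc}
(u,m)=U+\eps(g,h)\ \text{ on }\Gamma,\qquad u(\cdot,T)=u_0,\quad m(\cdot,0)=m_0\ \text{ in }\Omega,
\end{equation}
and records $(u,\nabla u,m,\nabla m)$ on $\Gamma$. The inverse problem is to find $A$, $F$ and $U$ from these records. The main theorem of Liu and Lo \cite[Theorem 2.5]{LL} states that all three are uniquely determined, provided that $A$ lies in a known conformal class, $\mathcal H$ is non-degenerate at $U$, and $F$ is analytic in $m$ and vanishes to second order at $m_0$. Our purpose is to prove this theorem by simpler means.

\subsection{Technical Developments and Discussion}

Costs and Hamiltonians of MFGs were recovered in \cite{LMZ,LZ}; see \cite{Book} for a wider account. Liu, Lo and Zhang \cite{LLZ} linearized around an unknown stationary state, which in the time-dependent case was shared by the two games under comparison. That restriction was removed in \cite{LL}.

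We keep the order of \cite{LL}: first the drift $q=2A\nabla u_0$, then $U$ and $A$, and finally $F$. The argument there uses parabolic geometric optics solutions from \cite{SV}, whose construction needs a Carleman estimate in a Sobolev space of negative order. It also uses a Runge approximation, elliptic unique continuation, a unique continuation principle for coupled systems from \cite{LLZ}, and linearized systems of all orders. Three observations replace these tools.

First, the linearized equations are autonomous, so a Laplace transform leads to elliptic equations with a free parameter. Their exponential solutions come from the Lax--Milgram lemma and one integration by parts, and the same solutions determine both $q$ and $F$. Second, once $q$ is known, $u_0$ and $m_0$ solve uniquely solvable Dirichlet problems. Third, the first Taylor coefficient at which two costs differ is isolated by subtracting the two nonlinear systems, so higher derivatives of the solution map are never needed.

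Our proof also supplies two steps that the argument of \cite{LL} leaves unjustified. The Fourier variable in a geometric optics amplitude must be orthogonal to the direction of the phase. The limit taken there therefore gives only the curl of $q$, and a further step is needed, as is a separate argument for $n=1$. Moreover, \cite[Theorem 5.3]{LL} is applied to systems with different source terms. For arbitrary sources that statement fails, since two solutions may then differ by any test function. We use Lemma \ref{lem:products} instead.

Several of our ideas have a history. The passage from finite time to all frequencies is standard; see \cite{KKLM}. High frequency plane waves were used by Isozaki \cite{Isozaki} and, with mollified amplitudes, by Kian \cite{Kian}. Weighted energy estimates for geometric optics remainders appear, in parabolic form, in Feizmohammadi \cite{Fei} and Buisson \cite{Buisson}. Recovering a curl first and a potential second goes back to Sun \cite{Sun}, and the removal of the gauge for a convection term follows \cite{CNS,KS}. Our argument for $n=1$ is a variant of the proofs of Borg--Marchenko uniqueness by products of solutions; compare \cite{GS}. Identity \eqref{eq:Fid} is of the kind produced by higher order linearization \cite{LLLS,LMZ}.

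The closest result on the drift is that of Caro and Kian \cite[Corollary 1.1]{CK}; see \cite{Buisson} for partial data. It allows rough time-dependent drifts, assumes $n\ge2$ and $\R^n\setminus\Omega$ connected, and is proved with Carleman estimates and unique continuation. We use none of these inverse results, only textbook facts on linear equations.

Section \ref{sec:prelim} states the theorem. Sections \ref{sec:forward} and \ref{sec:lin} treat the forward problem and its linearization, and Section \ref{sec:proof} contains the proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Admissible class}

Fix a known Riemannian metric $A_0$ on $\overline\Omega$.

\begin{definition}\label{def:adm}
A configuration $(A,F,U)$ is \emph{admissible} if:
\begin{enumerate}[label=(\roman*)]
\item $A=\kappa A_0$ for a positive function $\kappa$, and $A\in C^1(\overline\Omega)$;
\item $U=(u_0,m_0)\in C^2(\overline\Omega)^2$ is a real, time-independent solution of \eqref{eq:mfg};
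\item $s\mapsto F(\cdot,s)$ is entire with values in $C(\overline\Omega)$, is real for real $s$, and satisfies $F(x,m_0(x))=\p_sF(x,m_0(x))=0$.
\end{enumerate}
It is \emph{non-degenerate} if $\mathcal H(x,\nabla u_0(x))\neq0$, that is $\nabla u_0(x)\ne0$, on a dense subset of $\Omega$.
\end{definition}

We write $F^{(k)}(x)=\p_s^kF(x,m_0(x))$ and
\[
q=2A\nabla u_0,\qquad Pv=-\Delta v+q\cdot\nabla v,\qquad P^*\rho=-\Delta\rho-\nabla\cdot(q\rho).
\]
The stationary equations then read
\begin{equation}\label{eq:stat}
-\Delta u_0+\tfrac12q\cdot\nabla u_0=0,\qquad P^*m_0=0\qquad\text{in }\Omega.
\end{equation}

Fix $p\in(n+2,\infty)$ and let $X=W^{2,1}_p(Q)$ be the space of $w$ with $w,\nabla w,\nabla^2w,\p_tw\in L^p(Q)$. We use the following classical facts, in which $b$ and $c$ are bounded and real.
\begin{enumerate}[label=(F\arabic*)]
\item A bounded sequence in $X$ has a subsequence that converges uniformly on $\overline Q$, together with its spatial gradients. This follows from the H\"older embedding \cite[Ch.~II, Lemma 3.3]{LSU}.
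\item On a bounded domain, $-\Delta+b\cdot\nabla$ is an isomorphism from $H^1_0$ to $H^{-1}$ \cite[Theorem 8.3]{GT}. Hence so is its transpose.
\item The operator $L=-\Delta+b\cdot\nabla+c$ with domain $\{y\in H^1_0(\Omega):\Delta y\in L^2(\Omega)\}$ defines an analytic semigroup $e^{-tL}$ on $L^2(\Omega)$ \cite[Ch.~VI, \S2 and Ch.~IX, \S1.6]{Kato}.
\end{enumerate}

\subsection{Main unique identifiability result}

\begin{definition}\label{def:meas}
An \emph{input} is a pair of real functions $g\in C_c^\infty(\R^n\times(0,T))$ and $h\in C_c^\infty(\R^n\times(0,\infty))$. A \emph{measurement} $\mathcal M$ of $(A,F,U)$ assigns to every input and all sufficiently small $\eps>0$ the traces $(u,\nabla u,m,\nabla m)|_\Gamma$ of a real solution of \eqref{eq:mfg}--\eqref{eq:bc} with
\begin{equation}\label{eq:small}
\|u-u_0\|_X+\|m-m_0\|_X=O(\eps).
\end{equation}
The constant and the range of $\eps$ may depend on the input.
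\end{definition}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain. For $j=1,2$, let $(A_j,F_j,U_j)$ be an admissible non-degenerate configuration with a measurement $\mathcal M_j$. If $\mathcal M_1=\mathcal M_2$ for every input and all small $\eps$, then
\[
U_1=U_2\ \text{ and }\ A_1=A_2\ \text{ in }\Omega,\qquad F_1=F_2\ \text{ in }\Omega\times\mathbb C.
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.5]{LL}. There the coefficients are smoother (smoothness being understood up to the boundary), and the data are the traces of solutions satisfying \eqref{eq:small} in the stronger norm of $C^{2+\alpha,1+\alpha/2}(\overline Q)$. The hypothesis in \cite{LL} that $U$ is \emph{stable} serves to provide these solutions, and so to define the data. We have no further use for it. Non-degeneracy is not defined in \cite{LL}. It is used to cancel $\nabla u_0$ from $A_1\nabla u_0=A_2\nabla u_0$, and Definition \ref{def:adm} asks only for what this cancellation needs.
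\end{remark}

\section{Well-posedness of the forward problem}\label{sec:forward}

On a general Lipschitz domain, the existence of the measurements is part of the hypothesis $\mathcal M_1=\mathcal M_2$. On a smoother domain it is automatic. We record this fact, although the proof of Theorem \ref{thm:main} does not use it.

\begin{proposition}
If $\Sigma$ is of class $C^2$, every admissible configuration has a measurement.
\end{proposition}

\begin{proof}
Insert $(u,m)=U+\eps(g,h)+(w,\mu)$ in \eqref{eq:mfg}, where $w,\mu\in X$ vanish on $\Gamma$ and $w(T)=\mu(0)=0$. By (F1), the residual is a $C^1$ function of $(\eps,w,\mu)$ with values in $L^p(Q)^2$. It vanishes at the origin, where its derivative in $(w,\mu)$ is
\[
(w,\mu)\mapsto\big((-\p_t+P)w,\ (\p_t+P^*)\mu-2\nabla\cdot(m_0A\nabla w)\big).
\]
This map is triangular. Its diagonal entries are invertible, because the corresponding initial--boundary value problems are uniquely solvable in $X$ for sources in $L^p$ \cite[Ch.~IV, Theorem 9.1]{LSU}. The implicit function theorem gives a solution $(w,\mu)=O(\eps)$.
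\end{proof}

\section{First order linearization}\label{sec:lin}

\begin{lemma}\label{lem:lin}
For the solutions in Definition \ref{def:meas}, the quotients $\eps^{-1}(u-u_0,m-m_0)$ converge uniformly on $\overline Q$, with their spatial gradients, to the unique solution $(v,\rho)\in X^2$ of
\begin{equation}\label{eq:lin}
\begin{cases}
(-\p_t+P)v=0,\quad(\p_t+P^*)\rho=2\nabla\cdot(m_0A\nabla v)&\text{in }Q,\\
(v,\rho)|_\Gamma=(g,h),\quad v(T)=\rho(0)=0.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:small} and (F1), every sequence $\eps\to0$ has a subsequence along which the quotients converge in the stated sense and weakly in $X^2$. Since $F(x,m)=O(\eps^2)$, the limit solves \eqref{eq:lin}. The energy inequality, applied first to $v$ and then to $\rho$, shows that this solution is unique.
\end{proof}

Write $v^g$ for the function $v$ given by the input $(g,0)$, and $\rho^h$ for the function $\rho$ given by $(0,h)$. In the second case $v=0$, so $(\p_t+P^*)\rho^h=0$. Hence, for $w\in X$ with $w(T)=0$, Green's formula gives
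\begin{equation}\label{eq:green}
\int_Q\rho^h(-\p_t+P)w=\int_\Gamma\big(w\,\p_\nu\rho^h-h\,\p_\nu w+(q\cdot\nu)\,wh\big).
\end{equation}

\section{Proof of Main Theorem}\label{sec:proof}

We begin with two lemmas on operators $L=-\Delta+b\cdot\nabla+c$ with real coefficients in $L^\infty(\R^n)$. Fix an open ball $B\supset\overline\Omega$, and a number $M\ge1+\|b\|_\infty+\|c\|_\infty$ valid for each of the finitely many operators that occur. Solutions of elliptic equations are weak and complex valued, and $\|\cdot\|$ is the norm of $L^2(B)$.

\begin{lemma}[Exponential solutions]\label{lem:exp}
For $\re z>M$, the operator $z^2+L$ is an isomorphism from $H^1_0$ to $H^{-1}$, both on $\Omega$ and on $B$. Let $\omega\in\R^n$ be a unit vector, and let $a\in L^\infty(\R^n)$ satisfy $2\omega\cdot\nabla a=(\omega\cdot b)a$. Then for $\re z>M$ there are solutions $Y\in H^1(B)$ of $(z^2+L)Y=0$ such that
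\begin{equation}\label{eq:exp}
\|e^{-z\omega\cdot x}Y-a\|+\|z^{-1}e^{-z\omega\cdot x}\nabla Y-a\omega\|\to0\qquad\text{as }|z|\to\infty.
\end{equation}
If $a\in H^2(B)$, the left side can be made at most $C/|z|$, with $C$ independent of $z$.
\end{lemma}

We abbreviate \eqref{eq:exp} as $Y\sim e^{z\omega\cdot x}a$.

\begin{proof}
Let $\eta\in\R^n$ with $|\eta|\le\re z-M$. For $w\in H^1_0$, an integration by parts gives
\begin{align}
\re\big\langle(z^2+L)w,\ e^{-2\eta\cdot x}\,\overline{zw}\big\rangle
&=\re\int e^{-2\eta\cdot x}\Big(z|zw|^2+\bar z|\nabla w|^2+\big((b-2\eta)\cdot\nabla w+cw\big)\overline{zw}\Big)\notag\\
&\ge\int e^{-2\eta\cdot x}\big(|zw|^2+|\nabla w|^2\big),\label{eq:energy}
\end{align}
because the last term in the bracket has modulus at most $(|\eta|+M-1)(|zw|^2+|\nabla w|^2)$. With $\eta=0$, the Lax--Milgram lemma gives the isomorphism.

For $\tilde a\in H^2(B)$ we have
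\[
(z^2+L)(e^{z\omega\cdot x}\tilde a)=e^{z\omega\cdot x}\big(L\tilde a-z(2\omega\cdot\nabla\tilde a-(\omega\cdot b)\tilde a)\big).
\]
Choose $w\in H^1_0(B)$ so that $Y=e^{z\omega\cdot x}\tilde a+w$ solves the equation, and take $\eta=(\re z-M)\omega$. On $B$ the weights $e^{-\eta\cdot x}$ and $|e^{-z\omega\cdot x}|$ are comparable, uniformly in $z$. So \eqref{eq:energy} and the Cauchy--Schwarz inequality give
\[
\|e^{-z\omega\cdot x}w\|+\|z^{-1}e^{-z\omega\cdot x}\nabla w\|
\le C|z|^{-1}\|\tilde a\|_{H^2(B)}+C\|2\omega\cdot\nabla\tilde a-(\omega\cdot b)\tilde a\|.
\]
If $a\in H^2(B)$, take $\tilde a=a$. Otherwise let $\tilde a$ be the mollification of $a$ at scale $|z|^{-1/4}$. Then $\|\tilde a\|_{H^2(B)}\le C|z|^{1/2}$, while $\tilde a\to a$ and $\omega\cdot\nabla\tilde a\to\omega\cdot\nabla a$ in $L^2(B)$. In both cases the claim follows.
\end{proof}

Let $\mathcal V=\{y\in H^1(\Omega):\Delta y\in L^2(\Omega)\}$, with its natural norm. Fix a nonzero function $\chi\ge0$ in $C_c^\infty(0,T)$.

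\begin{lemma}[From finite time to all frequencies]\label{lem:laplace}
For $j=1,2$, let $L_j$ be an operator as above and $\ell_j$ a bounded linear functional on $\mathcal V$. For real $\varphi\in C_c^\infty(\R^n)$, let $y_j$ be the weak solution of
\[
(\p_t+L_j)y_j=0\ \text{ in }\Omega\times(0,\infty),\qquad y_j(t)|_\Sigma=\chi(t)\varphi,\qquad y_j(0)=0.
\]
Suppose that $\ell_1(y_1(t))=\ell_2(y_2(t))$ for every $\varphi$ and almost every $t\in(0,T)$. Then $\ell_1(Y_1)=\ell_2(Y_2)$ whenever $\re z>M$ and $Y_j\in H^1(\Omega)$ are solutions of $(z^2+L_j)Y_j=0$ with the same trace.
\end{lemma}

\begin{proof}
Duhamel's formula reads
\[
y_j(t)=\chi(t)\varphi-\int_0^te^{-sL_j}\big(\chi'(t-s)\varphi+\chi(t-s)L_j\varphi\big)\,ds.
\]
Thus $y_j$ and $\p_ty_j$ are continuous and exponentially bounded in $L^2(\Omega)$. By the equation, the same holds for $y_j$ in $\mathcal V$. Let $t_0=\max\operatorname{supp}\chi<T$. For $t>t_0$, the function $y_j(t)=e^{-(t-t_0)L_j}y_j(t_0)$ is analytic with values in $\mathcal V$, by (F3). Hence $\ell_1(y_1(t))=\ell_2(y_2(t))$ for all $t>0$.

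For large real $z$, the Laplace transform of $y_j$ at $z^2$ is $Y_j\int e^{-z^2t}\chi(t)\,dt$, where $Y_j$ is the solution with trace $\varphi$. This proves the claim for such $z$ and $\varphi$. By the isomorphism in Lemma \ref{lem:exp}, $Y_j\in\mathcal V$ is holomorphic in $\re z>M$, and is linear and continuous in $\varphi\in H^1(\Omega)$. The general case follows by analytic continuation and density.
\end{proof}

\subsection{Recovery of Stationary Solution and Hamiltonian}

Assume that $\mathcal M_1=\mathcal M_2$. Letting $\eps\to0$, we see that $U_1$ and $U_2$ have the same Cauchy data. By Lemma \ref{lem:lin}, so do $v_1^g$ and $v_2^g$, and so do $\rho_1^h$ and $\rho_2^h$. Put $d=q_1-q_2$ in $\Omega$ and $d=0$ elsewhere. We first show that $d=0$.

\medskip\noindent\emph{Step 1: an integral identity.}
Apply \eqref{eq:green} to each configuration with $w=v_j^g$, and subtract. This gives $\int_\Gamma(d\cdot\nu)gh=0$ for all inputs. So $d\cdot\nu=0$ on $\Sigma$, and therefore
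\begin{equation}\label{eq:div}
\nabla\cdot d\in L^\infty(\R^n).
\end{equation}
Extend $q_2$ to a compactly supported Lipschitz field on $\R^n$, and extend $q_1$ as $q_2+d$. We claim that, for $\re z>M$ and $V,R\in H^1(B)$,
\begin{equation}\label{eq:id}
(z^2+P_1)V=0,\quad(z^2+P_2^*)R=0\qquad\Longrightarrow\qquad\int R\,d\cdot\nabla V=0.
\end{equation}

Let $\ell(y)=\int_\Omega(\nabla y\cdot\nabla R+R\Delta y)$, which equals $\int_\Sigma R\,\p_\nu y$ for $y\in H^2(\Omega)$. Lemma \ref{lem:laplace} applies with $L_j=P_j$ and $\ell_j=\ell$, since $y_j(t)=v_j^g(T-t)$ for $g=\chi(T-t)\varphi$. Let $V_2$ solve $(z^2+P_2)V_2=0$ in $\Omega$ with the same trace as $V$. Then $W=V-V_2\in H^1_0(\Omega)$ satisfies $\ell(W)=0$ and $(z^2+P_2)W=-d\cdot\nabla V$. Consequently
\[
-\int_\Omega R\,d\cdot\nabla V=\int_\Omega\big(z^2WR+\nabla W\cdot\nabla R+R\,q_2\cdot\nabla W\big),
\]
which vanishes by the equation for $R$. This proves \eqref{eq:id}.

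For a unit vector $\omega$, define
\begin{equation}\label{eq:amp}
a_j(x)=\exp\Big(\frac12\int_{-\infty}^0\omega\cdot q_j(x+s\omega)\,ds\Big),\qquad E=a_1/a_2.
\end{equation}
These functions are bounded above and below by positive constants. In Lemma \ref{lem:exp}, $a_1$ is an amplitude for $P_1$ and $1/a_2$ is an amplitude for $P_2^*$, in both directions $\pm\omega$. They remain amplitudes when multiplied by $e^{-\ii\xi\cdot x}$ with $\xi\perp\omega$.

\medskip\noindent\emph{Step 2: the drift for $n\ge2$.}
For $\xi\perp\omega$, take $V\sim e^{z\omega\cdot x}e^{-\ii\xi\cdot x}a_1$ and $R\sim e^{-z\omega\cdot x}/a_2$. Divide \eqref{eq:id} by $z$ and let $z\to+\infty$. Since $(\omega\cdot d)E=2\omega\cdot\nabla E$, we obtain
\[
0=\int(\omega\cdot d)E\,e^{-\ii\xi\cdot x}\,dx
=2\int_{\omega^\perp}\Big[\exp\Big(\frac12\int_\R\omega\cdot d(y+s\omega)\,ds\Big)-1\Big]e^{-\ii\xi\cdot y}\,dy.
\]
The bracket therefore vanishes for almost every $y$, and so does the line integral, which is real. Hence $\omega\cdot\widehat d(\xi)=0$ whenever $\omega\perp\xi$; that is, $d$ is curl free in $\R^n$. Write $d=2\nabla\phi$ with $\phi$ real and Lipschitz. The exterior of a ball is connected, so we may take $\phi$ compactly supported in $B$. Then $E=e^\phi$ almost everywhere, for each $\omega$.

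Put $\gamma=e^{-\phi}$. Then $\gamma d+2\nabla\gamma=0$, and $P_2\gamma$ is bounded by \eqref{eq:div}. The product rule gives
\[
(z^2+P_2)\big((\gamma-1)V\big)=-(\gamma-1)\,d\cdot\nabla V-2\nabla\gamma\cdot\nabla V+VP_2\gamma=d\cdot\nabla V+VP_2\gamma.
\]
Since $(\gamma-1)V$ has compact support in $B$, the left side integrates to zero against $R$. By \eqref{eq:id}, it follows that $\int VR\,P_2\gamma=0$. Letting $z\to+\infty$ gives $\int e^{-\ii\xi\cdot x}e^\phi P_2\gamma=0$. Every $\xi$ is orthogonal to some $\omega$, so $P_2\gamma=0$. Now (F2), applied to $\gamma-1\in H^1_0(B)$, shows that $\gamma=1$. Thus $d=0$.

\medskip\noindent\emph{Step 3: the drift for $n=1$.}
By \eqref{eq:div}, both $q_j$ are Lipschitz, so $a_1,1/a_2\in H^2(B)$. Take $\omega=1$, $V\sim e^{zx}a_1$ and $R\sim e^{zx}/a_2$, with errors at most $C/|z|$. Then $e^{-zx}R$ is bounded in $H^1(B)\subset L^\infty(B)$, and hence
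\[
\|z^{-1}e^{-2zx}V'R-E\|\le C/|z|.
\]
Write $z=\sigma+\ii s$ and $G=e^{2\sigma x}Ed$. Identity \eqref{eq:id} gives $|\int Ge^{2\ii sx}dx|\le C\|G\|/|z|$, with $C$ independent of $\sigma>M$ and $s\in\R$. By Plancherel's theorem,
\[
\pi\|G\|^2=\int_\R\Big|\int Ge^{2\ii sx}dx\Big|^2ds\le C^2\|G\|^2\int_\R\frac{ds}{\sigma^2+s^2}=\frac{\pi C^2}{\sigma}\|G\|^2.
\]
For large $\sigma$ this forces $G=0$. Thus $d=0$.

\medskip\noindent\emph{Step 4: the state and the metric.}
We now know that $q_1=q_2$. So $U_1$ and $U_2$ solve the same linear equations \eqref{eq:stat} with the same boundary values, and $U_1=U_2$ by (F2). Finally, $0=q_1-q_2=2(\kappa_1-\kappa_2)A_0\nabla u_0$. Non-degeneracy and continuity give $A_1=A_2$. From now on we drop the index from $A$, $U$, $P$ and $\rho^h$.

\subsection{Recovery of Running Cost}

Let $\mathcal R\subset C(\overline\Omega)$ be the real vector space of all final states $\rho^h(T)$. Delaying $h$ in time gives another input, and delays $\rho^h$ (extended by zero to $t<0$) by the same amount. Hence $\rho^h(t)\in\mathcal R$ for $0<t\le T$.

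\begin{lemma}\label{lem:products}
If $G\in L^\infty(\Omega)$ and $\int_\Omega Gr\tilde r=0$ for all $r,\tilde r\in\mathcal R$, then $G=0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:laplace} to each factor in turn, with $L_1=L_2=P^*$ and $\ell_2=0$. We get $\int_\Omega GR\tilde R=0$ for all $H^1$ solutions of $(z^2+P^*)R=0$ and $(\tilde z^2+P^*)\tilde R=0$, where $z$ and $\tilde z$ are independent and have real parts larger than $M$. Given $\xi=(\xi_1,\xi')\in\R^n$, take $\omega=e_1$ in \eqref{eq:amp} and
\[
\tilde z=z+\ii\xi_1,\qquad R\sim e^{zx_1}e^{-\ii\xi'\cdot x'}/a_2,\qquad\tilde R\sim e^{-\tilde zx_1}/a_2,
\]
where $\xi'$ is absent if $n=1$. Letting $z\to+\infty$ gives $\int_\Omega Ga_2^{-2}e^{-\ii\xi\cdot x}=0$ for every $\xi$.
\end{proof}

Suppose that $F_1\ne F_2$. By analyticity, there is a least $k\ge2$ for which $f=(F_1^{(k)}-F_2^{(k)})/k!$ is not identically zero in $\Omega$. Let $(u_j,m_j)$ be the measured solutions for an input $(0,h)$, and put $w=u_1-u_2$ and $\mu=m_1-m_2$. These functions have zero Cauchy data on $\Gamma$, and $w(T)=\mu(0)=0$. By \eqref{eq:small} and Lemma \ref{lem:lin}, uniformly in $Q$,
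\[
F_1(x,m_1)-F_1(x,m_2)=O(\eps)|\mu|,\qquad(F_1-F_2)(x,m_2)=\eps^kf\,(\rho^h)^k+o(\eps^k).
\]
Subtracting the two systems \eqref{eq:mfg} therefore gives
\begin{align}
(-\p_t+P)w&=\eps^kf\,(\rho^h)^k+o(\eps^k)+O(\eps)\big(|\nabla w|+|\mu|\big),\label{eq:w}\\
(\p_t-\Delta)\mu&=2\nabla\cdot(\mu A\nabla u_1+m_2A\nabla w).\label{eq:mu}
\end{align}
Multiply \eqref{eq:mu} by $\mu$ and \eqref{eq:w} by $w$, and use Gronwall's inequality. We find in turn
\[
\|\mu\|_{L^2(Q)}\le C\|\nabla w\|_{L^2(Q)},\qquad\|\nabla w\|_{L^2(Q)}\le C\eps^k+C\eps\|\nabla w\|_{L^2(Q)}.
\]
So both norms are $O(\eps^k)$, and $\eps^{-k}(-\p_t+P)w\to f\,(\rho^h)^k$ in $L^2(Q)$. Since $w$ has zero Cauchy data, \eqref{eq:green} yields
\begin{equation}\label{eq:Fid}
\int_0^T\!\!\int_\Omega f\,(\rho^h)^k\rho^{\tilde h}\,dx\,dt=0\qquad\text{for all }h,\tilde h.
\end{equation}

By delaying both inputs, we may replace the upper limit $T$ by any $\tau\in(0,T]$. Differentiating at $\tau=T$ gives $\int_\Omega fr^k\tilde r=0$ for all $r,\tilde r\in\mathcal R$. Replace $r$ by $r+sr'$ and take the coefficient of $s$:
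\[
\int_\Omega(fr^{k-1})\,r'\tilde r=0\qquad\text{for all }r,r',\tilde r\in\mathcal R.
\]
Lemma \ref{lem:products} gives $fr^{k-1}=0$, and hence $fr=0$, for every $r\in\mathcal R$. A second application of the lemma, with $G=f$, gives $f=0$. This contradiction shows that $F_1=F_2$, and Theorem \ref{thm:main} is proved. \qed

\end{document}
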